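\documentclass[11pt]{amsart}

\usepackage{a4wide, amsmath, amsfonts, amssymb, amsthm}
\usepackage{shuffle}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\hbX}{\widehat{\mathbf{X}}}
\newcommand{\hbY}{\widehat{\mathbf{Y}}}
\newcommand{\hbbX}{\widehat{\mathbb{X}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
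\DeclareMathOperator{\spn}{span}

\title{A short proof of $L^p$-universal approximation with signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We give a short proof of the $L^p$-universal approximation theorems of Ceylan and Pr\"omel: under an exponential moment condition, every $p$-integrable functional of a time-extended rough path, general or non-anticipative, is an $L^p$-limit of linear functionals of the signature. In place of the weighted Stone--Weierstrass theorem we use an explicit sequence of polynomials that converges to $e^{\ii x}$ and is dominated by $e^{\delta|x|}$. Dominated convergence and the monotone class theorem then give the result. For Gaussian processes, including Brownian motion, the argument needs no tail estimate for the rough path lift.
\end{abstract}

\maketitle

\section{Introduction}

The signature of a path is the sequence of its iterated integrals. Linear functionals of the signature form an algebra, and this algebra separates paths once time is included as a coordinate. By the Stone--Weierstrass theorem they therefore approximate continuous functionals uniformly on compact sets, a fact that underlies their use in statistics and mathematical finance; see, for instance, \cite{LLN13}. The law of a stochastic process is rarely compactly supported, however, and for stochastic models one wants approximation in $L^p$.

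Such a result was obtained by Ceylan and Pr\"omel \cite[Theorems~3.4 and~3.13]{CP25}, for general and for non-anticipative functionals of time-extended $\alpha$-H\"older rough paths. Their hypothesis is that the weight $\exp(\beta\|\cdot\|_{cc,\alpha}^\gamma)$ is $p$-integrable for some $\beta>0$ and $\gamma\ge\lfloor1/\alpha\rfloor$. They first approximate in a weighted supremum norm, using the weighted Stone--Weierstrass theorem of Cuchiero, Schmocker and Teichmann \cite{CST23}, and then pass to $L^p$ by the theorems of Lusin and Tietze. Weighted spaces are also the basis of the later results in \cite{CP26,CCHH26}.

In this note we prove both $L^p$-theorems under the same hypothesis (Theorems~\ref{thm: stopped} and~\ref{thm: general}) by a direct argument. The obstacle is that a single exponential moment of a function $Z$ controls the Taylor series of $e^{\ii\lambda Z}$ only for small $\lambda$. We use instead the polynomials
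\begin{equation*}
  \prod_{k=n+1}^{mn}\Bigl(1+\frac{\ii x}{k\log m}\Bigr).
\end{equation*}
They converge to $e^{\ii x}$ as $n\to\infty$, and they are dominated by $e^{\delta|x|}$ with $\delta=\pi/(2\log m)$, which is as small as we wish. Thus, if $Z$ is a linear functional of the signature with some exponential moment, dominated convergence shows that $\cos Z$ and $\sin Z$ can be approximated. The monotone class theorem takes us from there to all of $L^p$. No compactness, duality or analytic continuation is involved, and no estimate on the signature above level $\lfloor1/\alpha\rfloor$.

The closest other result is due to Chevyrev, Ferrucci, Lee, Lyons, Oberhauser and Tapia \cite[Theorem~2.4]{CFL26}. Using unitary representations, they prove $L^p$-density without time extension, provided the expected signature has infinite radius of convergence. We compare the approaches in Remarks~\ref{rem: weighted} and~\ref{rem: unitary}. Several of our ingredients come from earlier work. The time-weighted integrals to which we apply the polynomials are those used in \cite{CST23,CP25}. Passing through an algebra of bounded oscillating functions is also the strategy of \cite{CST23} and \cite{CFL26}. A monotone class argument is used in \cite{SA23} for the robust signature, whose coordinates are bounded; see also \cite{BPS25}. For the related question of whether the expected signature determines the law, a reduction to classical moment problems appears in \cite{HP26}. The classical background on polynomial approximation is described in Remark~\ref{rem: classical}.

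The argument also shortens the applications in \cite[Section~4]{CP25}. For a Gaussian process it suffices to apply the polynomials to linear functionals of the path. These are Gaussian, so no Fernique theorem for rough paths is needed. We obtain the approximation of all $p$-integrable progressively measurable processes (Proposition~\ref{prop: Gaussian}), and in particular of solutions to stochastic differential equations.

\medskip
\noindent\textbf{Organization of the paper:} Section~\ref{sec: preliminaries} fixes the setting. The two $L^p$-universal approximation theorems are proved in Section~\ref{sec: global}. Section~\ref{sec: Gaussian} treats Gaussian processes.

\section{Preliminaries}\label{sec: preliminaries}

We use the notation of \cite{CP25} and refer to \cite{FV10} for background on rough paths. Throughout, we fix $T>0$, $d\in\N$, $1\le p<\infty$ and $0<\alpha'<\alpha<1$, and we set $N:=\lfloor1/\alpha\rfloor$.

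\subsection{Essentials on signatures and rough paths}

Let $e_0,\dots,e_d$ be the standard basis of $\R^{d+1}$. For a word $I=(i_1,\dots,i_n)$ with letters in $\{0,\dots,d\}$, we put $|I|:=n$ and $e_I:=e_{i_1}\otimes\cdots\otimes e_{i_n}$, and we write $\langle e_I,\mathbf a\rangle$ for the corresponding coordinate of a tensor series $\mathbf a$.

Let $G:=G^N(\R^{d+1})$ be the group of signatures, truncated at level $N$, of continuous paths of bounded variation. The Carnot--Carath\'eodory norm $\|\mathbf g\|_{cc}$ is the infimal length of a path with truncated signature $\mathbf g$, and the metric $d_{cc}(\mathbf g,\mathbf h):=\|\mathbf g^{-1}\otimes\mathbf h\|_{cc}$ induces the Euclidean topology on $G$. An $n$-fold iterated integral along a path of length $L$ has modulus at most $L^n$, so
\begin{equation}\label{eq: coordinate bound}
  |\langle e_I,\mathbf g\rangle|\le\|\mathbf g\|_{cc}^{|I|},\qquad \mathbf g\in G,\quad |I|\le N.
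\end{equation}
For $G$-valued paths $\bX,\bY$ on a common interval, we write $\bX_{u,v}:=\bX_u^{-1}\otimes\bX_v$ and
\begin{equation*}
  \|\bX\|_{cc,\alpha}:=\sup_{u<v}\frac{\|\bX_{u,v}\|_{cc}}{|v-u|^\alpha},
  \qquad
  d_{cc,\alpha}(\bX,\bY):=\sup_{u<v}\frac{d_{cc}(\bX_{u,v},\bY_{u,v})}{|v-u|^\alpha}.
\end{equation*}

For $t\in[0,T]$, the space $\widehat C^\alpha_{d,t}$ of time-extended geometric rough paths consists of the paths $\hbX=\hbX_{[0,t]}\colon[0,t]\to G$ that are $d_{cc,\alpha}$-limits of canonical lifts of smooth paths $s\mapsto(s,X_s)$. By Lyons' extension theorem \cite[Theorem~9.5 and Corollary~9.11]{FV10}, the iterated integrals of every order of these smooth paths converge uniformly. Their limits form the signature $(\hbbX_s)_{s\in[0,t]}$ of $\hbX$, which agrees with $\hbX$ up to level $N$. With $\shuffle$ denoting the shuffle product, the identities
\begin{align}
  \langle e_I,\hbbX_s\rangle\langle e_J,\hbbX_s\rangle&=\langle e_I\shuffle e_J,\hbbX_s\rangle,\label{eq: shuffle}\\
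  \int_0^s\langle e_I,\hbbX_r\rangle\dd r&=\langle e_I\otimes e_0,\hbbX_s\rangle\label{eq: time integral}
\end{align}
hold for smooth time-extended paths, and hence in the limit. By a linear functional $\boldsymbol\ell$ we always mean a finite real linear combination of the coordinates $\langle e_I,\cdot\rangle$.

\begin{remark}
  This is the sense in which time extension is used in \cite{CP25}: Definition~3.6 there takes every element of $\widehat C^\alpha_{d,t}$ to be such a limit, and equation~(3.6) there is an instance of \eqref{eq: time integral}. We spell the convention out because the displayed definition in \cite{CP25} records only that $\langle e_0,\hbX_s\rangle=s$. For $\alpha<1/2$, that condition alone would admit paths such as $\exp(se_0+s[e_0,e_1])$, which violate \eqref{eq: time integral} and to which neither the argument of \cite{CP25} nor ours applies.
\end{remark}

\subsection{Stopped rough paths}

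The stopped rough path associated with $\hbX_{[0,t]}\in\widehat C^\alpha_{d,t}$ is
\begin{equation}\label{eq: stopped path}
  \hbX^t_r:=
  \begin{cases}
    \hbX_r,& 0\le r\le t,\\
    \hbX_t\otimes\exp((r-t)e_0),& t<r\le T.
  \end{cases}
\end{equation}
For a smooth path this is the lift of $r\mapsto(r,X_{r\wedge t})$, by Chen's identity. Taking pointwise limits shows that \eqref{eq: stopped path} agrees with \cite[Definition~3.6]{CP25}. The path $\hbX^t$ is $\alpha$-H\"older on $[0,t]$ and Lipschitz on $[t,T]$, so $\|\hbX^t\|_{cc,\alpha}<\infty$. The space of stopped rough paths and its metric are
\begin{equation*}
  \Lambda^\alpha_T:=\bigcup_{t\in[0,T]}\widehat C^\alpha_{d,t},
  \qquad
  d_{\Lambda,\alpha'}(\hbX_{[0,t]},\hbY_{[0,s]}):=|t-s|+d_{cc,\alpha'}(\hbX^t,\hbY^s).
\end{equation*}
For fixed $\beta>0$ and $\gamma\ge N$, we consider the weight
\begin{equation}\label{eq: weight}
  \psi(\hbX_{[0,t]}):=\exp\bigl(\beta\|\hbX^t\|_{cc,\alpha}^\gamma\bigr).
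\end{equation}

\subsection{Essentials on measurability}

We need two standard facts. The first is that the Borel sets of the path space are generated by evaluations.

\begin{lemma}\label{lem: Borel}
  The Borel $\sigma$-algebra $\cB(\Lambda^\alpha_T)$ is generated by the maps $\hbX_{[0,t]}\mapsto t$ and $\hbX_{[0,t]}\mapsto\hbX^t_r$, $r\in[0,T]$.
\end{lemma}

\begin{proof}
  These maps are continuous. The $\sigma$-algebra they generate contains all open balls, because the supremum defining $d_{cc,\alpha'}$ can be taken over rational times. It remains to check that $\Lambda^\alpha_T$ is separable. If $\|\bX\|_{cc,\alpha},\|\bY\|_{cc,\alpha}\le R$, then $d_{cc}(\bX_{u,v},\bY_{u,v})\le2R|v-u|^\alpha$, and hence
  \begin{equation*}
    d_{cc,\alpha'}(\bX,\bY)\le(2R)^{\alpha'/\alpha}\sup_{u,v}d_{cc}(\bX_{u,v},\bY_{u,v})^{1-\alpha'/\alpha}.
  \end{equation*}
  Every subset of $[0,T]\times C([0,T]^2;G)$ is separable for the uniform metric. Thus each of the sets $\{\hbX_{[0,t]}:\|\hbX^t\|_{cc,\alpha}\le R\}$, $R\in\N$, is separable for $d_{\Lambda,\alpha'}$, and so is their union.
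\end{proof}

The second is the functional monotone class theorem \cite[Theorem~I.21]{DM78}: \emph{Let $\cV$ be a vector space of bounded real functions on a set, containing the constants and closed under pointwise limits of uniformly bounded sequences. If $\cM\subseteq\cV$ is closed under multiplication, then $\cV$ contains all bounded $\sigma(\cM)$-measurable functions.}

\section{\texorpdfstring{$L^p$}{Lp}-approximation with rough path signatures}\label{sec: global}

We first prove a density result for polynomials on an arbitrary finite measure space. We then apply it to stopped rough paths, and obtain general functionals as the case $t=T$.

\subsection{Polynomial approximation}

\begin{lemma}\label{lem: product}
  For every $\delta>0$ there are complex polynomials $P_n$, $n\in\N$, such that
  \begin{equation*}
    \lim_{n\to\infty}P_n(x)=e^{\ii x}
    \qquad\text{and}\qquad
    \sup_{n\in\N}|P_n(x)|\le e^{\delta|x|},\qquad x\in\R.
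  \end{equation*}
\end{lemma}

\begin{proof}
  Choose an integer $m\ge2$ with $c:=1/\log m\le2\delta/\pi$, and set
  \begin{equation*}
    P_n(x):=\prod_{k=n+1}^{mn}\Bigl(1+\frac{\ii cx}{k}\Bigr).
  \end{equation*}
  For fixed $x$, the $k$-th factor is $\exp(\ii cx/k+O(k^{-2}))$. Since $\sum_{k=n+1}^{mn}1/k\to\log m$ and $\sum_{k>n}k^{-2}\to0$, we get $P_n(x)\to e^{\ii x}$. Moreover, as the integrand below is non-negative and non-increasing,
  \begin{equation*}
    \log|P_n(x)|=\frac12\sum_{k=n+1}^{mn}\log\Bigl(1+\frac{c^2x^2}{k^2}\Bigr)
    \le\frac12\int_0^\infty\log\Bigl(1+\frac{c^2x^2}{u^2}\Bigr)\dd u
    =\frac{\pi c|x|}{2}\le\delta|x|.\qedhere
  \end{equation*}
\end{proof}

\begin{proposition}\label{prop: polynomials}
  Let $(E,\mathcal E,\nu)$ be a finite measure space and let $\cZ$ be a vector space of real measurable functions on $E$. Suppose that for each $Z\in\cZ$ there is a $\delta>0$ with $e^{\delta|Z|}\in L^p(\nu)$. Then $\spn\{Z^k:Z\in\cZ,\,k\in\N_0\}$ is dense in $L^p(E,\sigma(\cZ),\nu)$.
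\end{proposition}

\begin{proof}
  By assumption, the span lies in $L^p(\nu)$. Let $\cV$ be the space of bounded $\sigma(\cZ)$-measurable functions in its closure. It contains the constants and, by dominated convergence, it is closed under pointwise limits of uniformly bounded sequences.

  Given $Z\in\cZ$, take $\delta$ as in the assumption and $P_n$ as in Lemma~\ref{lem: product}. By dominated convergence, $P_n(Z)\to e^{\ii Z}$ in $L^p(\nu)$. Taking real and imaginary parts gives
  \begin{equation*}
    \cM:=\spn\{\cos Z,\sin Z:Z\in\cZ\}\subseteq\cV.
  \end{equation*}
  Since $\cZ$ is a vector space, the addition formulas show that $\cM$ is closed under multiplication, and $n\sin(Z/n)\to Z$ shows that $\sigma(\cM)=\sigma(\cZ)$. By the monotone class theorem, $\cV$ contains all bounded $\sigma(\cZ)$-measurable functions, and these are dense in $L^p(E,\sigma(\cZ),\nu)$.
\end{proof}

\begin{remark}\label{rem: classical}
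  As statements, both results are classical. The existence of the polynomials in Lemma~\ref{lem: product} follows from the solution of Bernstein's approximation problem for exponential weights; see \cite{Lub07}. For Proposition~\ref{prop: polynomials} in finitely many variables, see \cite{BC81}, \cite{dJ03} and \cite[Theorem~2.1]{DLY01}. The usual proof combines the Hahn--Banach theorem, $L^p$-duality, analytic continuation and uniqueness of the Fourier transform, all of which the explicit products avoid. The products themselves are sections of Euler's product for the Gamma function, and replacing $\exp(\ii\sum_kx_k)$ by $\prod_k(1+\ii x_k)$ is a familiar device in proofs of central limit theorems \cite{McL74}.
\end{remark}

\subsection{Non-anticipative functionals}

Let $\cL_\Lambda$ be the space of functions $\hbX_{[0,t]}\mapsto\boldsymbol\ell(\hbbX_t)$ on $\Lambda^\alpha_T$, where $\boldsymbol\ell$ is a linear functional. The following is \cite[Theorem~3.13]{CP25}.

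\begin{theorem}[$L^p$-universal approximation on $\Lambda^\alpha_T$]\label{thm: stopped}
  Let $\nu$ be a finite Borel measure on $\Lambda^\alpha_T$ such that the weight \eqref{eq: weight} satisfies $\int\psi^p\dd\nu<\infty$. For every $f\in L^p(\Lambda^\alpha_T,\nu)$ and $\epsilon>0$ there is an $f_\ell\in\cL_\Lambda$ with $\|f-f_\ell\|_{L^p(\nu)}<\epsilon$.
\end{theorem}

\begin{proof}
  Let $\cZ$ be the span of the functions
  \begin{equation*}
    \hbX_{[0,t]}\mapsto\langle e_I,\hbX_t\rangle
    \quad\text{and}\quad
    \hbX_{[0,t]}\mapsto\int_0^ts^k\langle e_I,\hbX_s\rangle\dd s,
    \qquad |I|\le N,\quad k\in\N_0.
  \end{equation*}
  They are continuous, since convergence in $d_{\Lambda,\alpha'}$ implies convergence of $t$ and uniform convergence of $\hbX^t$. The theorem follows from Proposition~\ref{prop: polynomials} and the next three steps.

  \textit{Step~1. Powers of elements of $\cZ$ lie in $\cL_\Lambda$.} The space $\cL_\Lambda$ contains the constants, the functions $\langle e_I,\hbX_t\rangle$ and, in particular, $t=\langle e_0,\hbX_t\rangle$. It is closed under products by \eqref{eq: shuffle}, and under integration in time by \eqref{eq: time integral}.

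  \textit{Step~2. Elements of $\cZ$ have exponential moments.} For $s\le t$ and $|I|\le N\le\gamma$, the bound \eqref{eq: coordinate bound} gives
  \begin{equation*}
    |\langle e_I,\hbX_s\rangle|\le\bigl(T^\alpha\|\hbX^t\|_{cc,\alpha}\bigr)^{|I|}\le1+T^{\alpha\gamma}\|\hbX^t\|_{cc,\alpha}^\gamma.
  \end{equation*}
  So for each $Z\in\cZ$ there is a $C>0$ with $|Z|\le C(1+\|\hbX^t\|_{cc,\alpha}^\gamma)$. With $\delta:=\beta/C$ we obtain $e^{\delta|Z|}\le e^\beta\psi\in L^p(\nu)$.

  \textit{Step~3. The space $\cZ$ generates $\cB(\Lambda^\alpha_T)$.} Let $|I|\le N$. The function $\int_0^t\varphi(s)\langle e_I,\hbX_s\rangle\dd s$ is $\sigma(\cZ)$-measurable for every polynomial $\varphi$ and hence, by the Weierstrass approximation theorem, for every $\varphi\in C([0,T])$. Given $r\in(0,T]$, choose continuous probability densities $\varphi_n$ supported in $[r-r/n,r]$. Then, at every point of $\Lambda^\alpha_T$,
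  \begin{equation}\label{eq: recovery}
    \lim_{n\to\infty}\int_0^t\varphi_n(s)\langle e_I,\hbX_s\rangle\dd s=\langle e_I,\hbX^t_r\rangle1_{\{r\le t\}}.
  \end{equation}
  Thus $\hbX^t_r1_{\{r\le t\}}$ is $\sigma(\cZ)$-measurable. By \eqref{eq: stopped path}, so is $\hbX^t_r1_{\{r>t\}}$, because $t$ and the coordinates of $\hbX_t$ belong to $\cZ$. As $\hbX^t_0$ is constant, Lemma~\ref{lem: Borel} yields $\sigma(\cZ)=\cB(\Lambda^\alpha_T)$.
\end{proof}

\begin{remark}
  The moment condition entered only in Step~2. There it would suffice that $\int\exp(\delta\sup_{s\le t}|\hbX_s|)\dd\nu<\infty$ for some $\delta>0$, where $|\cdot|$ is the Euclidean norm on the tensor algebra truncated at level $N$. Under this weaker condition, which involves no H\"older norm, the conclusion holds for all $1\le p<\infty$.
\end{remark}

\subsection{General functionals}

We equip $\widehat C^\alpha_{d,T}$ with the metric $d_{cc,\alpha'}$ and write $\cL$ for the space of functions $\hbX\mapsto\boldsymbol\ell(\hbbX_T)$, where $\boldsymbol\ell$ is a linear functional. The following is \cite[Theorem~3.4]{CP25}.

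\begin{theorem}[$L^p$-universal approximation on $\widehat C^\alpha_{d,T}$]\label{thm: general}
  Let $\nu$ be a finite Borel measure on $\widehat C^\alpha_{d,T}$ with $\int\exp(p\beta\|\hbX\|_{cc,\alpha}^\gamma)\dd\nu<\infty$ for some $\beta>0$ and $\gamma\ge\lfloor1/\alpha\rfloor$. For every $f\in L^p(\widehat C^\alpha_{d,T},\nu)$ and $\epsilon>0$ there is an $f_\ell\in\cL$ with $\|f-f_\ell\|_{L^p(\nu)}<\epsilon$.
\end{theorem}

\begin{proof}
  The space $\widehat C^\alpha_{d,T}$ is the closed subset $\{t=T\}$ of $\Lambda^\alpha_T$. On it we have $\hbX^T=\hbX$, so $d_{\Lambda,\alpha'}$, $\psi$ and $\cL_\Lambda$ restrict to $d_{cc,\alpha'}$, $\exp(\beta\|\cdot\|_{cc,\alpha}^\gamma)$ and $\cL$. Extend $\nu$ and $f$ by zero and apply Theorem~\ref{thm: stopped}.
\end{proof}

\begin{remark}\label{rem: weighted}
  The proof in \cite{CP25} goes through the weighted approximation results \cite[Propositions~3.3 and~3.11]{CP25}, which we neither use nor reprove. Besides the weighted Stone--Weierstrass theorem, they call for growth bounds on all levels of the signature, a description of $\Lambda^\alpha_T$ as a topological quotient, and compactness of the sublevel sets of $\psi$. The last point requires passing to weakly geometric rough paths, as in \cite{CST23}. Already for $\alpha>1/2$, the smooth paths $(s+1/n)^\alpha-n^{-\alpha}$ are bounded in $\alpha$-H\"older norm, while their uniform limit $s^\alpha$ is not an $\alpha$-H\"older limit of smooth paths. This issue does not arise in the proof above.
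\end{remark}

\begin{remark}\label{rem: unitary}
  In \cite[Theorem~2.4]{CFL26}, the role of $e^{\ii Z}$ is played by matrix coefficients of unitary representations, which are approximated by their power series. That proof rests on the theorem that these coefficients separate signatures \cite[Theorem~4.8]{CL16} and on moment estimates for all levels. To deduce a statement on path space, one must also recover the path from its signature.

  Moreover, the infinite radius of convergence assumed there does not always follow from the hypothesis of Theorem~\ref{thm: general}, although this implication is stated in \cite[footnote~1]{CFL26}. Take $d=T=1$, $\alpha>1/2$ and the path $(s,\xi s)$, where $\xi$ is exponentially distributed with mean one. Then $\|\hbX\|_{cc,\alpha}\le1+\xi$, so Theorem~\ref{thm: general} applies with $\gamma=1$ and $\beta<1/p$. But $\E[\langle e_1^{\otimes k},\hbbX_1\rangle]=\E[\xi^k]/k!=1$ for all $k$, so the radius of convergence is finite.
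\end{remark}

\section{Approximation with Gaussian signatures}\label{sec: Gaussian}

Let $X=(X_t)_{t\in[0,T]}$ be a continuous $\R^d$-valued Gaussian process with $X_0=0$ on a complete probability space $(\Omega,\cF,\P)$. It need not be centred or have independent components. Let $\hbX$ be any $\widehat C^\alpha_{d,T}$-valued random variable with first level $(t,X_t)_{t\in[0,T]}$. We write $(\cF_t)$ for the natural filtration of $X$ augmented by the null sets, and $\mathcal H^p$ for the space of $(\cF_t)$-progressively measurable real processes in $L^p(\mathrm dt\otimes\P)$.

\begin{proposition}\label{prop: Gaussian}
  Let $\epsilon>0$.
  \begin{enumerate}
    \item[(i)] For every $F\in L^p(\Omega,\cF_T,\P)$ there is a linear functional $\boldsymbol\ell$ with
    \begin{equation*}
      \E\bigl[|F-\boldsymbol\ell(\hbbX_T)|^p\bigr]<\epsilon.
    \end{equation*}
    \item[(ii)] For every $Y\in\mathcal H^p$ there is a linear functional $\boldsymbol\ell$ with
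    \begin{equation*}
      \E\Bigl[\int_0^T|Y_t-\boldsymbol\ell(\hbbX_t)|^p\dd t\Bigr]<\epsilon.
    \end{equation*}
  \end{enumerate}
\end{proposition}

\begin{proof}
  Let $\cZ$ now be the span of the processes $t$ and $\int_0^ts^kX^j_s\dd s$, $k\in\N_0$, $1\le j\le d$, viewed as functions on $[0,T]\times\Omega$. By Step~1 in the proof of Theorem~\ref{thm: stopped}, every power of an element of $\cZ$ has the form $\boldsymbol\ell(\hbbX_t)$. Each $Z\in\cZ$ is a continuous Gaussian process, so its mean and variance are bounded on $[0,T]$, and $\sup_{t\le T}\E[e^{p|Z_t|}]<\infty$.

  \emph{(i):} By \eqref{eq: recovery} with $t=T$, the random variables $Z_T$, $Z\in\cZ$, generate $\cF_T$ up to null sets. Apply Proposition~\ref{prop: polynomials} to them.

  \emph{(ii):} By Proposition~\ref{prop: polynomials} with $\nu=\mathrm dt\otimes\P$, it suffices to approximate $Y$ by $\sigma(\cZ)$-measurable processes. By \eqref{eq: recovery}, the function $X_u1_{\{u\le t\}}$ is $\sigma(\cZ)$-measurable for every $u$. For $u\le r$ it equals $X_u$ on the set $\{t>r\}\in\sigma(\cZ)$. Hence $\xi1_{\{t>r\}}$ is $\sigma(\cZ)$-measurable whenever $\xi$ is bounded and $\sigma(X_u:u\le r)$-measurable.

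  Such processes span a dense subspace of $\mathcal H^p$. Indeed, by truncation we may assume that $Y$ is bounded. By Lebesgue's differentiation theorem, $Y$ is then the almost everywhere limit of the uniformly bounded, continuous, adapted processes $n\int_{(t-1/n)^+}^tY_s\dd s$. Each of these is in turn a bounded limit of its left-endpoint step approximations.
\end{proof}

\begin{remark}
  Proposition~\ref{prop: Gaussian}, applied to $X-X_0$, contains \cite[Proposition~4.2]{CP25}, because the lift used there is a limit of Riemann sums in the increments of $X$ and is therefore adapted. It also covers fractional Brownian motion with any Hurst parameter $H>1/4$, with the lift from \cite[Chapter~15]{FV10}; part~(i) for these processes is known from \cite{CFL26}.

  Finally, let $X$ be a Brownian motion. A strong solution $Y$ of an It\^o equation driven by $X$, with deterministic initial value and coefficients of linear growth, is continuous and adapted, and satisfies $\E[\sup_{t\le T}|Y_t|^p]<\infty$ by \cite[Problem~5.3.15]{KS91}. Part~(ii), applied to each component of $Y$, then gives \cite[Proposition~4.6]{CP25}.
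\end{remark}

\end{document}
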